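# THE EXACT COST OF SPLITTING A PROXIMAL STEP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that one proximal step of length $\Lambda$ minimizes a convex function on $\mathbb R^n$. We ask how large the sum of shorter steps must be to do the same. If the function is a norm, a sum of $(2^n-1)\Lambda$ always suffices, and no smaller constant does. For a function that is sharp and Lipschitz in some norm, with ratio $\kappa$ between the two moduli, the exact constant is $((1+\kappa)^n-1)/\kappa$. The norm need not be known to the method, and its relation to the Euclidean norm plays no role. The same constants are exact for the extinction time of the subgradient flow. A bound of the same type holds for the subgradient method with sufficient descent.

**Key words:** *proximal point method, finite termination, sharp minima, extinction time, successive inner radii*

**Mathematics Subject Classification:** *90C25, 65K05, 52A40*

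## 1 Introduction

We study the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\ \text{ s.t. } x\in\mathbb R^n$$

for a closed proper convex function $f$ that attains its minimum $f_{min}$. Let $S$ be the set of minimizers, and let $J_\lambda=(I+\lambda\partial f)^{-1}$. From a point $x_0$ and step lengths $\lambda_i>0$, the proximal point method computes

$$x_i=J_{\lambda_i}(x_{i-1})=x_{i-1}-\lambda_ix_i^*,\qquad x_i^*\in\partial f(x_i).\tag{1}$$

Finite termination of (1) was proved by Rockafellar [14] for sharp minima and for polyhedral functions, and by Ferris [9] for weak sharp minima. Deng [7] extended it to boundedly weak sharp minima by bounding the *sum* of the step lengths taken before termination. Under weak sharpness, a single sufficiently long step also solves the problem [1, Section 5.1]. We write

$$\Lambda(x)=\inf\{\lambda>0 \mid J_\lambda(x)\in S\}$$

for this one-step threshold; see [4, Appendix B] for a formula.

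Deng's bound sees the step lengths only through their sum, so it treats one long step and many short ones alike. This suggests a question: *how large can the sum of the step lengths be, relative to $\Lambda(x_0)$, while the method has not terminated?*

The closest results that we know concern the flow of a seminorm. Bungert, Burger, Chambolle and Novaga [5, Section 6.1] proved that its extinction time is at least $\Lambda(x_0)$, with equality when the flow is a spectral decomposition. The upper bounds in [3, 5], like the one in [7], involve the Euclidean modulus of sharpness. Already for norms on $\mathbb R^2$, they can exceed $\Lambda(x_0)$ by an arbitrarily large factor.

We show that for a seminorm of rank $\ell$ the worst ratio is exactly $2^\ell-1$. This follows from a general bound on the sum of the step lengths, which is also exact for Lipschitz functions with a sharp minimum. The main tool is an inequality between a seminorm and the successive inner radii of its dual ball. For arbitrary convex functions the ratio is unbounded. However, if $S$ is affine and one step of length $\bar\lambda$ suffices from *every iterate*, then the sum is at most $6n\bar\lambda$, and the order $n$ is optimal. Section 3 treats the flow and the subgradient method of [7].

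We use the terminology of [13]. The Euclidean norm and unit ball are $\|\cdot\|$ and $\mathbb B$. Distances and projections $\Pi$ are always Euclidean.

## 2 Proximal Point Method

For a sequence generated by (1), put

$$s_i=\lambda_1+\dots+\lambda_i,\qquad v_i=x_i-\Pi_S(x_i),\qquad d_i=\|v_i\|,$$

with $s_0=0$. When $x_i\notin S$, put also $u_i=v_i/d_i$ and $\tau_i=(f(x_i)-f_{min})/d_i$. The first lemma is a form of the usual one-step estimate.

**Lemma 2.1** *If $i\ge1$ and $x_i\notin S$, then*

$$d_i+\lambda_i\tau_i\le\langle v_{i-1},u_i\rangle.\tag{2}$$

*Proof.* The vector $u_i$ is normal to $S$ at $\Pi_S(x_i)$. Hence

$$\langle v_{i-1},u_i\rangle\ge\langle x_{i-1}-\Pi_S(x_i),u_i\rangle=d_i+\lambda_i\langle x_i^*,u_i\rangle .$$

The subgradient inequality gives $\langle x_i^*,u_i\rangle\ge\tau_i$. □

From now on, $C=-C$ is a non-empty compact convex set, and $p(x)=\max_{c\in C}\langle c,x\rangle$. Every seminorm has this form, and we call $C$ its dual ball. The *successive inner radii* of $C$ (see [10]) are

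$$a_k=\max\{a\ge0\mid a\mathbb B\cap V\subset C\text{ for some subspace } V \text{ of dimension } k\},\qquad k=1,\dots,n.$$

We set $a_{n+1}=0$. The radii are nonincreasing, and $a_1=\max_{c\in C}\|c\|$. Let $\nu$ be the number of distinct positive radii, so that $\nu\le\dim C\le n$.

The radii of an ellipsoid are its semi-axes. The next lemma uses a gap between consecutive radii in the way that Temple's inequality [11] uses a gap between consecutive eigenvalues.

**Lemma 2.2** *Let $1\le k\le n$, $a=a_k$ and $b=a_{k+1}$. Then*

$$(a^2-b^2)(\|y\|^2-b^2)\le\big(p(y)+b^2\big)^2,\qquad\forall y\in C.\tag{3}$$

*Proof.* We may assume $a>b$. Put $A=\sqrt{a^2-b^2}$, and choose a subspace $V$ of dimension $k$ with $a\mathbb B\cap V\subset C$. Write $y=y'+y''$ with $y'\in V$ and $y''\perp V$. Then $p(y)\ge a\|y'\|$, which proves (3) if $y''=0$.

Otherwise $W=V+\mathbb Ry$ has dimension $k+1$, so $C\cap W$ contains no ball of $W$ centered at $0$ with radius greater than $b$. Hence some unit vector $u\in W$ satisfies $|\langle u,c\rangle|\le b$ for all $c\in C\cap W$. Decompose $u=u'+u''$ in the same way as $y$.

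Taking $c\in a\mathbb B\cap V$ gives $\|u'\|\le b/a$, and therefore $\|u''\|\ge A/a$. Since $u''$ and $y''$ are parallel, taking $c=y$ gives

$$\|u''\|\,\|y''\|\le b+\|u'\|\,\|y'\|.$$

Thus $A\|y''\|\le b(a+\|y'\|)$, and

$$A^2(\|y\|^2-b^2)\le A^2\|y'\|^2+b^2(a+\|y'\|)^2-A^2b^2=(a\|y'\|+b^2)^2\le(p(y)+b^2)^2 .\qquad □$$

For $\kappa\ge1$, define

$$\Gamma_k=\frac{(1+\kappa)^k-1}{\kappa}.$$

We can now state the main estimate.

**Theorem 2.1** *Let $x_0,\dots,x_N$ be generated by (1), with $x_N\notin S$. Suppose that $R>0$, $\kappa\ge1$, and that for $i=0,\dots,N$,*

$$f(x_i)-f_{min}\ge p(v_i),\tag{4}$$

$$v_i\in(R+\kappa s_i)\,C.\tag{5}$$

*Then*

$$s_N<\Gamma_\nu R.\tag{6}$$

*Proof.* We first interpolate between the vectors $v_i$. Define $z(s_N)=v_N$ and

$$z(t)=v_i-\Pi_{(t-s_i)C}(v_i)\qquad\text{for } s_i\le t<s_{i+1}.$$

On this interval, $r(t):=\|z(t)\|=dist(v_i,(t-s_i)C)$ is nonincreasing, and every unit vector $u$ satisfies

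$$r(t)\ge\langle v_i,u\rangle-(t-s_i)\,p(u).\tag{7}$$

By (4), $\tau_{i+1}\ge p(u_{i+1})$. So (2) and (7) give

$$r(s_{i+1})=d_{i+1}\le\langle v_i,u_{i+1}\rangle-\lambda_{i+1}p(u_{i+1})\le r(t).$$

Thus $r$ is nonincreasing and positive on all of $[0,s_N]$.

If $s_i<t_0<s_{i+1}$ and $u=z(t_0)/r(t_0)$, then (7) is an equality at $t=t_0$, by the characterization of the projection. It follows that $r'(t_0)=-p(u)$ whenever the derivative exists. Hence $rr'=-p(z)$ almost everywhere.

Next we normalize $z$ by its growing bound, as DeVore and Temlyakov [8] do for the residual of the greedy algorithm. Put

$$\rho(t)=R+\kappa t,\qquad y(t)=z(t)/\rho(t),\qquad w(t)=\|y(t)\|.$$

By (5), $C=-C$ and $\kappa\ge1$, we have $y(t)\in C$. So $w$ is decreasing, takes values in $(0,a_1]$, and satisfies

$$\rho\,ww'=-p(y)-\kappa w^2\qquad\text{a.e.}$$

The sets $I_k=\{t\mid a_{k+1}<w(t)\le a_k\}$ are intervals that partition $[0,s_N]$, and at most $\nu$ of them are non-empty. Fix a non-empty one, and put

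$$a=a_k,\qquad b=a_{k+1},\qquad A=\sqrt{a^2-b^2},\qquad h(t)=\sqrt{w(t)^2-b^2}.$$

On $I_k$ we have $0<h\le A$, and Lemma 2.2 gives $p(y)\ge Ah-b^2$. Since $\kappa\ge1$,

$$\rho\,hh'\le-(Ah-b^2)-\kappa(h^2+b^2)\le-h(A+\kappa h)\qquad\text{a.e. on } I_k .$$

The nonincreasing function $\log(A+\kappa h)$ therefore has derivative at most $-\kappa/\rho=-(\log\rho)'$ almost everywhere on $I_k$. The increment of a nonincreasing function is at most the integral of its derivative. So for $t'\le t''$ in $I_k$,

$$\frac{\rho(t'')}{\rho(t')}\le\frac{A+\kappa h(t')}{A+\kappa h(t'')}\le(1+\kappa)\,\frac{A}{A+\kappa h(t'')}.\tag{8}$$

Thus $\rho$ grows by a factor of at most $1+\kappa$ between the endpoints of each $I_k$. For the interval containing $s_N$ the factor is strictly smaller, as we see by taking $t''=s_N$ in (8). Multiplying these factors gives $R+\kappa s_N<(1+\kappa)^\nu R$, which is (6). □

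The choice of a Euclidean ball for $C$ recovers the known theory. The iterates of (1) are bounded. So if $S$ is a set of boundedly weak sharp minima, then (4) holds with $C=\alpha\mathbb B$ for some $\alpha>0$. Since $d_i\le d_0$, condition (5) holds with $R=d_0/\alpha$. Here $\nu=1$, and

$$s_N<d_0/\alpha\le(f(x_0)-f_{min})/\alpha^2,$$

which yields [7, Corollary 2.1].

Other choices of $C$ remove the Euclidean modulus. Suppose that $\bar x\in S$ and that, for some norm $p$,

$$f(x)-f_{min}\ge p(x-\bar x),\qquad |f(x)-f(y)|\le\kappa\,p(x-y),\qquad\forall x,y\in\mathbb R^n.\tag{9}$$

Every Lipschitz convex function with a sharp minimum satisfies (9) for some $p$ and $\kappa$. The set of possible values of $\kappa$ is unchanged by invertible affine changes of variable.

**Corollary 2.1** *Suppose that (9) holds and $x_0-\bar x\in RC$, where $R>0$. Then $x_N=\bar x$ whenever $s_N\ge\Gamma_nR$.*

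*Proof.* We have $S=\{\bar x\}$, and (4) holds. Every subgradient of $f$ lies in $\kappa C$, so $v_i=v_0-\sum_{j\le i}\lambda_jx_j^*$ satisfies (5). Apply Theorem 2.1. □

The next corollary compares an arbitrary run with a single step, whether or not the run terminates. It applies, for example, when $f$ is any norm of the residual of a consistent linear system of rank $\ell$.

**Corollary 2.2** *Let $f(x)=p(x-\bar x)$, where $p$ is a seminorm of rank $\ell=\dim C\ge1$. Then for all step lengths and all $N\ge1$,*

$$dist\big(J_{s_N}(x_0),S\big)\ \le\ dist(x_N,S)\ \le\ dist\big(J_{s_N/(2^\ell-1)}(x_0),S\big).\tag{10}$$

*In particular, $s_N\ge\Lambda(x_0)$ is necessary for $x_N\in S$, and $s_N\ge(2^\ell-1)\Lambda(x_0)$ is sufficient.*

*Proof.* Here $S=\bar x+C^\perp$, and every subgradient lies in $C$. Hence $v_i\in v_0-s_iC$. By Moreau's decomposition, $J_\mu(x_0)=x_0-\Pi_{\mu C}(v_0)$, so

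$$dist(J_\mu(x_0),S)=dist(v_0,\mu C).$$

This gives the first inequality.

For the second, let $\mu=s_N/(2^\ell-1)$, and use the same step lengths from $x_0'=\Pi_S(x_0)+\Pi_{\mu C}(v_0)$. This run satisfies (4) and (5) with $R=\mu$ and $\kappa=1$, so $x_N'\in S$ by Theorem 2.1. Resolvents are nonexpansive, and therefore

$$dist(x_N,S)\le\|x_N-x_N'\|\le\|x_0-x_0'\|=dist(v_0,\mu C).\qquad □$$

We now show that neither constant can be lowered. As in the example of Klee and Minty [12], the coordinates live on widely separated scales. The method removes them one at a time, and while it removes one it enlarges all the later ones.

**Proposition 2.1** *Let $\kappa\ge1$ and $\lambda_1,\dots,\lambda_N>0$. Suppose that there are indices $0=i_0<i_1<\dots<i_n=N$ such that the numbers $T_k=s_{i_k}$ satisfy*

$$T_k-T_{k-1}<1+\kappa T_{k-1},\qquad k=1,\dots,n.\tag{11}$$

*Then there are a polyhedral norm $p$ on $\mathbb R^n$, a polyhedral function $f$ satisfying (9) with $\bar x=0$, and a point $x_0\in C$ such that $x_N\ne0$. If $\kappa=1$, then $f=p$.*

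*Proof.* Call $\{i_{k-1}+1,\dots,i_k\}$ the $k$th block. Choose $0<\delta<\min_i\lambda_i$ so small that

$$\theta_k:=\frac{T_k-T_{k-1}+\delta}{1+\kappa T_{k-1}}<1\qquad\text{for all }k.$$

Let $e_1,\dots,e_n$ be the standard basis. For $i$ in the $k$th block, put

$$q^i=e_k-\kappa\sum_{j>k}\theta_je_j,$$

and add $(\delta/\lambda_i)e_{k-1}$ to this vector if $k\ge2$ and $i$ is the first index of the block.

Let $\xi^0=(\theta_1,\dots,\theta_n)$ and $\xi^i=\xi^{i-1}-\lambda_iq^i$. By induction, for $i$ in the $k$th block,

$$\xi^i_j=0\ \ (j<k),\qquad \xi^i_k=T_k-s_i+\delta>0,\qquad \xi^i_j=\theta_j(1+\kappa s_i)\ \ (j>k).$$

Let $B=\prod_j[-\theta_j,\theta_j]$ and $D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$, where $0<\epsilon<1$. Define

$$\begin{aligned}Q_0&=\operatorname{conv}\big(B\cup\{\pm q^i/\kappa\}_i\big),& C&=DQ_0,\\ Q&=\operatorname{conv}\big(Q_0\cup\{q^i\}_i\big),& f(x)&=\max_{q\in Q}\langle Dq,x\rangle .\end{aligned}\tag{12}$$

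Since $Q_0\subset Q\subset\kappa Q_0$, condition (9) holds, and $f=p$ if $\kappa=1$. If $\xi_j=0$ for $j<k$, then

$$\langle Dq,D\xi\rangle=\epsilon^{2k}\big(q_k\xi_k+O(\epsilon^2)\big),\tag{13}$$

uniformly for bounded $q$ and $\xi$.

Fix $i$ in the $k$th block. We claim that $q^i$ maximizes $\langle Dq,D\xi^i\rangle$ over $Q$ when $\epsilon$ is small. The vectors $q^l$ from this block differ only in coordinate $k-1$, where $\xi^i$ vanishes. They all give the same value, which is positive by (13), so the vectors $\pm q^l/\kappa$ do no better. The remaining generators of $Q$ are the vertices of $B$ and the vectors $q^l,\pm q^l/\kappa$ from other blocks. Each has $k$th coordinate less than $1=q^i_k$, so (13) proves the claim.

For small $\epsilon$, therefore, $Dq^i\in\partial f(D\xi^i)$ for all $i$. The points $x_i=D\xi^i$ are then the iterates of (1), with $x_0\in C$ and $x_N\ne0$. □

In these examples $x_0\in C\subset\partial f(0)$, so $\Lambda(x_0)\le1$. We note three consequences.

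First, the $n$ steps $\lambda_k=\theta(1+\kappa s_{k-1})$ with $0<\theta<1$ satisfy (11), and so does every subdivision of them. Their sum is $((1+\kappa\theta)^n-1)/\kappa$, which tends to $\Gamma_n$ as $\theta\to1$. Thus *the constants in Corollaries 2.1 and 2.2 are optimal for all $n$, $\kappa$ and $\ell$*.

Secondly, $\Gamma_2=2+\kappa$ is unbounded in $\kappa$. So no bound in terms of $\Lambda(x_0)$ alone holds for all polyhedral functions on $\mathbb R^2$.

Thirdly, take a constant step length $\lambda<1$ and $\kappa=1$. Blocks of $1,2,4,\dots,2^{n-1}$ steps satisfy (11), so $2^n-1$ iterations may fail. Combining this with Corollary 2.2 gives the worst number of iterations over all norms on $\mathbb R^n$ and all $x_0$ with $\Lambda(x_0)\le1$: *it is $1$ if $\lambda\ge1$, and exactly $2^n$ if $1-2^{-n}\le\lambda<1$.*

The exponential loss can occur only if the method moves to points whose one-step threshold is much larger than $\Lambda(x_0)$. The next theorem makes this precise, with no symmetry or Lipschitz assumption. Its proof ends with a weighted form of the degree-two linear programming bound for spherical codes [6].

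**Theorem 2.2** *Suppose that $S$ is affine, for example a single point. Let $x_0,\dots,x_N$ be generated by (1), with $x_N\notin S$. If $\bar\lambda>0$ and $J_{\bar\lambda}(x_i)\in S$ for all $i<N$, then $s_N\le6n\bar\lambda$.*

*Proof.* For $i<N$, the hypothesis means that $v_i/\bar\lambda\in\partial f(\Pi_S(x_i))$. Since $S$ is affine, $\langle v_i,x_j-\Pi_S(x_i)\rangle=\langle v_i,v_j\rangle$. The subgradient inequality therefore gives

$$\langle v_i,u_j\rangle\le\bar\lambda\,\tau_j,\qquad0\le i<j\le N.\tag{14}$$

Taking $i=j-1$ and using (2), we obtain $\lambda_j<\bar\lambda$. Relation (2) also gives $\lambda_j\tau_j\le d_{j-1}-d_j$.

For $1\le i,j\le N$, put $G_{ij}=\langle u_i,u_j\rangle$ and $G_{ij}^+=\max\{G_{ij},0\}$. By (14),

$$\sum_{j>i}\lambda_jG^+_{ij}\le\frac{\bar\lambda}{d_i}\sum_{j>i}\lambda_j\tau_j\le\bar\lambda .$$

Adding the symmetric and diagonal terms, we get $\sum_{i,j}\lambda_i\lambda_jG^+_{ij}\le3\bar\lambda s_N$.

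The symmetric matrix $M=\sum_i\lambda_iu_iu_i^T$ has trace $s_N$. Since $g^2+g\le2\max\{g,0\}$ for $|g|\le1$,

$$\frac{s_N^2}{n}\le\operatorname{tr}(M^2)+\Big\|\sum_i\lambda_iu_i\Big\|^2=\sum_{i,j}\lambda_i\lambda_j(G_{ij}^2+G_{ij})\le6\bar\lambda s_N.\qquad □$$

The factor $6n$ cannot be replaced by a number less than $n$. To see this, take $n$ steps, each shorter than $1$, and repeat the proof of Proposition 2.1 with one step in each block. Use $\kappa=0$ in the definitions of $\theta_k$ and $q^i$, and let $Q=Q_0=\operatorname{conv}(B\cup\{\pm q^i\}_i)$. All iterates then lie in $DB\subset\partial f(0)$, so $J_1(x_i)=0$ for all $i$, whereas $x_n\ne0$.

## 3 Subgradient Method

The second method considered in [7] is

$$x_{i+1}=x_i-t_ix_i^*,\qquad x_i^*\in\partial f(x_i),\quad t_i>0,\tag{15}$$

where, for a fixed $m\in(0,1]$, every step is required to satisfy

$$f(x_{i+1})\le f(x_i)-mt_i\|x_i^*\|^2.\tag{16}$$

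For weak sharp minima with Euclidean modulus $\alpha$, the sum of the step lengths before termination is at most $(f(x_0)-f_{min})/(m\alpha^2)$ [7, (20)]. We shall obtain a bound that does not involve $\alpha$.

We look first at the continuous version

$$-\dot x(t)\in\partial f(x(t)),\qquad x(0)=x_0,\tag{17}$$

with $f$ finite, and use the following facts from [2, Chapters III and IV]. There is a unique Lipschitz solution, given by $x(t)=\lim_{N\to\infty}(J_{t/N})^N(x_0)$. The distance between two solutions is nonincreasing. The right derivative of $x$ is $-g(t)$, where $g(t)$ is the element of least norm in $\partial f(x(t))$, and $\|g(t)\|$ is nonincreasing. The *extinction time* $T_{ex}$ is the first time at which $x(t)\in S$.

**Proposition 3.1** *The flow (17) has the following properties.*

*(a) Under the hypotheses of Corollary 2.1, $T_{ex}\le\Gamma_nR$. Under those of Corollary 2.2,*

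$$\Lambda(x_0)\le T_{ex}\le(2^\ell-1)\Lambda(x_0).$$

*(b) For every $\kappa\ge1$ and $0<T<\Gamma_n$, there are a polyhedral norm $p$ on $\mathbb R^n$, a polyhedral function $f$ satisfying (9) with $\bar x=0$, and a point $x_0\in C$ such that $T_{ex}>T$. If $\kappa=1$, then $f=p$. Hence both upper bounds in (a) are optimal.*

*Proof.* [Proof of (a):] Apply Corollaries 2.1 and 2.2 to $N$ equal steps, and let $N\to\infty$. The lower bound is the one from [5].

[Proof of (b):] Fix $\theta\in(0,1)$. Use the construction (12) with $B=[-\theta,\theta]^n$ and the vectors

$$q^k=e_k-\kappa\theta\sum_{j>k}e_j,\qquad k=1,\dots,n.$$

The largest $k$th coordinate in $Q$ is $1$, and it is attained only at $q^k$. Put $T_0=0$ and $T_k=T_{k-1}+\theta(1+\kappa T_{k-1})$. We choose $\theta$ so close to $1$ that $T_n>T$.

Let $\zeta$ be the path that starts at $(\theta,\dots,\theta)$ and has velocity $-q^k$ on $(T_{k-1},T_k)$. On $[T_{k-1},T_k]$, we have $\zeta_j(t)=0$ for $j<k$ and $\zeta_k(t)=T_k-t$.

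Let $x^\epsilon=D\xi^\epsilon$ be the solution of (17) from $x_0=D\zeta(0)\in C$. Then $-\dot\xi^\epsilon\in Q$ almost everywhere. By the Arzelà–Ascoli theorem, along some sequence $\epsilon\to0$ the paths $\xi^\epsilon$ converge uniformly on $[0,T_n]$ to a Lipschitz path $\xi$. Since $Q$ is closed and convex, $-\dot\xi\in Q$ almost everywhere. Working along this sequence, we prove by induction that

$$\xi=\zeta\ \text{ on }[0,T_k],\qquad\|x^\epsilon(T_k)\|=o(\epsilon^k).\tag{18}$$

This is clear for $k=0$. Assume it for $k-1$, and let $E$ be the projection onto the first $k-1$ coordinates.

We first find times $t_\epsilon\ge T_{k-1}$ with $t_\epsilon\to T_{k-1}$ and $\|Ex^\epsilon(t_\epsilon)\|=o(\epsilon^k)$. The paths $\xi^\epsilon$ are uniformly bounded, so $\|(I-E)x^\epsilon\|\le K\epsilon^k$ on $[0,T_n]$ for a constant $K$. Also $f(x)\ge\theta\epsilon^{k-1}\|Ex\|$, because $B\subset Q$. Fix $\eta>0$. As long as $\|Ex^\epsilon\|\ge\eta\epsilon^k$, the positive homogeneity of $f$ gives

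$$\frac{d}{dt}\|x^\epsilon\|=-\frac{f(x^\epsilon)}{\|x^\epsilon\|}\le-\frac{\theta\,\epsilon^{k-1}}{1+K/\eta}.$$

Since $\|x^\epsilon(T_{k-1})\|=o(\epsilon^{k-1})$, this can persist after $T_{k-1}$ only for a time $o(1)$. Letting $\eta$ tend to zero sufficiently slowly with $\epsilon$ gives the required times.

Together with $\xi(T_{k-1})=\zeta(T_{k-1})$ and the uniform convergence, this shows that

$$\|x^\epsilon(t_\epsilon)-D\zeta(t_\epsilon)\|=o(\epsilon^k).$$

Now fix $t\in(T_{k-1},T_k)$. On $[T_{k-1},t]$ we have $\zeta_k\ge T_k-t>0$. So by (13), applied to the vertices of $Q$, the path $D\zeta$ solves the inclusion in (17) on this interval when $\epsilon$ is small. Solutions do not move apart, and hence

$$\|x^\epsilon(t)-D\zeta(t)\|=o(\epsilon^k).$$

In particular, $\xi_k(t)=T_k-t$ for every such $t$. Thus $-\dot\xi$ has $k$th coordinate $1$, and so equals $q^k$, almost everywhere on $(T_{k-1},T_k)$. This proves the first part of (18). For the second, note that

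$$\limsup\ \epsilon^{-k}\|x^\epsilon(T_k)\|\le\lim\ \epsilon^{-k}\|x^\epsilon(t)\|=T_k-t,$$

and let $t\to T_k$.

It follows that $\xi(T)=\zeta(T)\ne0$. Hence $x^\epsilon(T)\ne0$ for some $\epsilon$. □

We return to (15). The vectors $v_i$ and distances $d_i$ are defined as before, and now $s_i=t_0+\dots+t_{i-1}$.

**Theorem 3.1** *Let $x_0,\dots,x_N$ satisfy (15) and (16), with $x_i\notin S$ for $i<N$.*

*(a) If (4) and (5) hold for $i<N$, with $R>0$ and $\kappa\ge1$, then*

$$s_N\le\frac R\kappa\left[\Big(1+\frac\kappa m\Big)^{2\nu}-1\right].\tag{19}$$

*In particular, (19) holds under the hypotheses of Corollary 2.1. It also holds under those of Corollary 2.2, with $\kappa=1$ and $R=\Lambda(x_0)$.*

*(b) The supremum of $s_N/R$ over all such runs, and over all problems satisfying the hypotheses of Corollary 2.1 with given $n$ and $\kappa$, is at least $\Gamma_n$. It equals $\Gamma_n$ when $m=1$.*

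*Proof.* [Proof of (a):] The distance to $S$ may increase along (15), so we follow the function value instead. Put $F_i=f(x_i)-f_{min}$ and $\rho(t)=R+\kappa t$. For $s_i\le t<s_{i+1}$, define

$$P(t)=\frac{F_i-m(t-s_i)\|x_i^*\|^2}{\rho(t)},\qquad y(t)=\frac{P(t)}{F_i}\,v_i,\qquad\omega(t)=\frac{\|y(t)\|^2}{P(t)}.$$

By (16), $P$ is positive and decreasing on $[0,s_N)$. Since $P(t)/F_i\le1/\rho(s_i)$, relation (5) gives $y\in C$, and (4) gives $p(y)\le P$. The subgradient inequality gives $\|x_i^*\|\ge F_i/d_i=P/\|y\|$, as in [7, Lemma 2.1].

Let $\mu=m/\kappa\le1$ and $\phi_\mu(\omega)=\omega/(\omega+\mu)$. Between the times $s_i$,

$$-\frac{P'}{P}=\frac{m\|x_i^*\|^2}{\rho P}+\frac\kappa\rho\ \ge\ \frac{\kappa}{\rho\,\phi_\mu(\omega)}.\tag{20}$$

We claim that

$$\phi_\mu(\omega)\le\Psi(P):=\sum_a\phi_\mu\big(\min\{P/a^2,\ a^2/P\}\big),\tag{21}$$

where $a$ runs over the $\nu$ distinct positive radii. If $P\ge a_1^2$, this follows from $\omega\le a_1^2/P$.

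Otherwise $b^2\le P<a^2$ for some $a=a_k$ and $b=a_{k+1}$. Put $\beta=P/a^2$ and $\gamma=b^2/P$. Lemma 2.2 gives $(a^2-b^2)(\|y\|^2-b^2)\le(P+b^2)^2$, which rearranges to

$$\omega\le\frac{\beta+\gamma+2\beta\gamma}{1-\beta\gamma}.$$

This is equivalent to $\phi_1(\omega)\le\phi_1(\beta)+\phi_1(\gamma)$. Now $\phi_\mu=\psi\circ\phi_1$, where $\psi(z)=z/(\mu+(1-\mu)z)$. The function $\psi$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Hence $\phi_\mu(\omega)\le\phi_\mu(\beta)+\phi_\mu(\gamma)$. The last term is zero if $b=0$, and (21) follows.

Each summand of $\Psi$ has integral $2\log(1+1/\mu)$ over $(0,\infty)$ with respect to $dP/P$. So the nonincreasing function

$$H(t)=\int_0^{P(t)}\Psi(z)\,\frac{dz}{z}$$

takes values in $[0,\,2\nu\log(1+1/\mu)]$. By (20) and (21), $H'\le-\kappa/\rho$ between the times $s_i$. Integration gives

$$\log\frac{R+\kappa s_N}{R}\le2\nu\log\Big(1+\frac\kappa m\Big),$$

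which is (19). In the two special cases, (4) and (5) are verified as in Section 2.

[Proof of (b):] Take the polyhedral example from Proposition 3.1(b). On $[0,T]$, the subgradient $g(t)$ takes finitely many values and has nonincreasing norm. So $\|g\|$ is constant on each interval of a finite partition. At an interior point $t$ of such an interval, every cluster value of $g(t')$ as $t'\to t$ belongs to $\partial f(x(t))$ and has the least norm there. Thus $g$ is continuous, and hence constant, on the interior of each interval.

The trajectory therefore consists of finitely many segments. On each of them, the constant value of $g$ is a subgradient at both endpoints. Each segment is thus a step (15) satisfying (16) with $m=1$, and hence with every $m\le1$. The step lengths sum to $T$, and $T<\Gamma_n$ was arbitrary.

Conversely, let $m=1$. Then (16) forces equality in the subgradient inequality along $[x_i,x_{i+1}]$. So $x_i^*$ is a subgradient at every point of this segment, and $f$ decreases strictly along it. Shortening the last step by any small amount gives a run of (1) that has not terminated. Corollary 2.1 then yields $s_N\le\Gamma_nR$. □

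Part (b) shows that exponential growth in the dimension is unavoidable in (19) for every $m$. We have not determined the best constant when $m<1$.
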